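# THE EXACT TRADE-OFF BETWEEN WEIGHT VARIANCE AND RESAMPLING NOISE IN PARTICLE FILTERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider a particle filter that samples from the dynamics of a Markov signal observed in additive noise with a positive density. Let $\mathsf W$ and $\mathsf R$ be its accumulated weight variance and resampling variance, $\mathsf M$ its work when each particle step is charged a relative entropy, and $I$ the mutual information between signal and observations. For every conditionally unbiased resampling rule, particle number and horizon we prove
$$\mathsf M\,(\lambda+\mathsf W+\lambda\mathsf R)\ \ge\ 4\kappa(\lambda)I^2,\qquad\lambda>0,$$
with an explicit $\kappa(\lambda)>1$. For Gaussian noise, in the limit of many particles, weak individual observations and large $I$, an explicit branching rule attains equality whatever the signal. Consistent rules that give all offspring the average weight fall strictly short, however they adapt. Among them, Kouritzin's filters with constant thresholds are optimal in this limit. For high-dimensional product signals, the same constants give the best asymptotic product of mean particle number and linearized tracking error among rules with uncorrelated branching. There, Kouritzin's Residual filter preserves its mean particle number exactly when its thresholds have geometric center one.

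## 1. INTRODUCTION

A filter estimates a hidden Markov chain $\{X_p\}$, with Polish state space, initial law $\pi_0$ and kernel $K$, from observations $Y_{p+1}=h(X_p)+V_{p+1}$. The $V_p$ are i.i.d., independent of $X$, and have a strictly positive density $g$ on $\mathbb R^d$. Put
$$g_x=g(\cdot-h(x)),\qquad \alpha_p(x)=\frac{g_x(Y_p)}{g(Y_p)},\qquad L_n=\prod_{p=1}^n\alpha_p(X_{p-1}).$$
Then $L_n$ is the density of the true measure $P$ with respect to a reference measure $Q$ under which the observations are pure noise. The unnormalized filter is $\sigma_p(f)=E^Q[L_pf(X_p)\mid Y_1,\dots,Y_p]$, and the filter is $\pi_p=\sigma_p/\sigma_p(1)$.

A particle approximation of $\sigma_p$ must either let its weights spread or add noise by resampling. Kouritzin (2017a) balances the two by branching only those particles whose weight has left a window $(a\mathbb A,b\mathbb A)$ around the average weight $\mathbb A$. His paper leaves three questions to experiment. What is the best possible balance? Should the window adapt to the state of the system? Why does $ab=1$ keep the particle number steady? We answer these questions for weak observations and prove a lower bound that needs no such restriction.

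### 1.1. Background.

Resampling schemes are usually compared over a single step, as in Douc et al. (2005). Fearnhead and Clifford (2003) and Webber (2019) found schemes that are optimal in that sense. Del Moral et al. (2012) analyze adaptive resampling times, and Chopin et al. (2022) order several equal-weight schemes by their resampling rates under weak potentials. Syed et al. (2024) study schedules in a model that leaves out the noise added by resampling. Limit theorems for the window filter are in Kouritzin (2017b). To our knowledge, no earlier filtering result optimizes jointly over when to resample, which particles to select and what weights to assign.

Weight windows with Russian roulette and splitting are long established in particle transport (Booth (2006)). Rath et al. (2022) optimize roulette and splitting factors for rendering. The chopthin algorithm of Gandy and Lau (2016) is closest in form to our optimal rule. We do not claim this form as new. Our contributions are the lower bound, the thresholds that attain it and their independence of the signal.

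Our treatment of adaptive thresholds is suggested by the optimality of the sequential probability ratio test (Wald and Wolfowitz (1948)). Our high-dimensional limit follows the approach of Roberts et al. (1997) and Beskos et al. (2014).

### 1.2. Motivation.

Divide a particle's weight by $\sigma_p(1)$. Under $P$, the result is a martingale between branchings, whatever the signal. When its steps are small, the signal affects essentially only the speed at which it runs, and the weighted average of that speed is twice the mutual information rate. On this clock every model poses the same control problem, which can be solved explicitly.

### 1.3. Notation.

$E$ is expectation under $P$, including the randomness of the algorithm.

$x_+=\max(x,0)$, $\{x\}=x-\lfloor x\rfloor$ and $\omega(x)=\{x\}(1-\{x\})$. Thus $\omega(x)$ is the least variance of an integer variable with mean $x$.

$\ell(x)=\ln x/(x-1)$.

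$C$ is a constant that may change from line to line and may depend on $\lambda$ and on the window.

### 1.4. Layout.

Section 2 gives the lower bound. Section 3 gives the optimal rule and evaluates Kouritzin's filters. Section 4 treats tracking error. The proofs are in Appendices A–D.

## 2. RESAMPLED PARTICLE FILTERS

### 2.1. General Algorithm.

**Initialize:** Draw $\mathbb N_0=N$ independent particles $\mathbb X_0^i$ from $\pi_0$, with weights $\mathbb L_0^i:=1$. Set $\mathbb A_0:=1$.

**Repeat:** for $p:=1,\dots,n$ do

1. Weight: $\widehat{\mathbb L}_p^i:=\alpha_p(\mathbb X_{p-1}^i)\mathbb L_{p-1}^i$ and $\mathbb A_p:=\frac1N\sum_i\widehat{\mathbb L}_p^i$.
2. Evolve: draw the $\widehat{\mathbb X}_p^i$ independently from $K(\mathbb X_{p-1}^i,\cdot)$.
3. Estimate: $\pi_p^N(f):=\sum_i\widehat{\mathbb L}_p^if(\widehat{\mathbb X}_p^i)/(N\mathbb A_p)$.
4. Resample: replace particle $i$ by finitely many offspring, possibly none, located at $\widehat{\mathbb X}_p^i$ and carrying positive weights. Let $\mathbb N_p$ be the new particle number.

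Step 4 may use all observations up to time $p$, everything generated so far, and random numbers independent of $(X,V)$. We require it to be *conditionally unbiased*: given the information available before the offspring are drawn, their total weight has mean $\widehat{\mathbb L}_p^i$. Different particles may be resampled dependently. The class therefore contains multinomial, residual, stratified, systematic and chopthin resampling at arbitrary adaptive times.

### 2.2. Weight Variance, Resampling Noise and Work.

For the analysis we use the relative quantities
$$w_p^i=\frac{\mathbb L_p^i}{\sigma_p(1)},\qquad \hat w_p^i=\frac{\widehat{\mathbb L}_p^i}{\sigma_p(1)},\qquad \varrho_p=\frac{\mathbb A_p}{\sigma_p(1)}.$$
Let $w_p^{ij}$ be the relative weights of the offspring of particle $i$, let $s_p^i$ be their sum, and let $v_p^i$ be the conditional variance of $s_p^i$. Write $\langle\varphi\rangle_p$ for $N^{-1}$ times the expected sum of $\varphi$ over the particles present after step $p$. By induction, for nonnegative $\varphi$ depending on the ancestral path and the observations,
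$$\langle w\varphi\rangle_p=E\,\varphi(X_0,\dots,X_p,Y_1,\dots,Y_p).\tag{2.1}$$
The same holds just before resampling.

Let $\mathcal F_p$ be generated by the observations and the algorithm through step $p$. Given $\mathcal F_p$, the next observation has density $\bar g_p=\int g_x\,\pi_p(dx)$. Hence
$$\hat w_{p+1}^i=w_p^i\,G_{p+1}(\mathbb X_p^i),\qquad G_{p+1}(x)=\frac{g_x(Y_{p+1})}{\bar g_p(Y_{p+1})},\qquad E[G_{p+1}(x)\mid\mathcal F_p]=1.$$
With $G=G_{p+1}(x)$, define three divergences between $g_x$ and $\bar g_p$:
$$\chi_p(x)=E[(G-1)^2\mid\mathcal F_p],\quad k_p(x)=2E[G\ln G\mid\mathcal F_p],\quad \tilde k_p(x)=-2E[\ln G\mid\mathcal F_p].$$
By (2.1), $\sum_{p<n}\langle wk\rangle_p=2I$, where $I$ is the mutual information between $X$ and $(Y_1,\dots,Y_n)$. We assume $0<I<\infty$ and set
$$\mathsf W=\sum_{p<n}\langle w^2\chi\rangle_p,\qquad \mathsf R=\frac1N\sum_{p=1}^nE\sum_iv_p^i,\qquad \mathsf M=\sum_{p<n}\langle\tilde k\rangle_p .$$

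**Remark 1.** *$\mathsf W$ and $\mathsf R$ are the total variances added to the individual weights by Steps 1 and 4. Each summand of $\mathsf R$ is a squared-error loss of the kind used by Fearnhead and Clifford (2003). $\mathsf M$ counts particle steps, charging $\tilde k$ for each. For standard Gaussian noise and $|h|\le\epsilon$, convexity gives $\tilde k\le4\epsilon^2$, so $N\mathsf M$ is at most $4\epsilon^2$ times the ordinary expected count. In Section 4 the charge becomes constant.*

### 2.3. The Lower Bound.

For $\lambda>0$ and $\kappa\ge1$, put $q(0)=0$ and
$$q(w)=\Big[\lambda-1+\kappa\Big(\frac2w-\frac1{w^2}\Big)\Big]_+,\qquad U(w)=2\int_0^w(w-u)q(u)\,du .$$
Then $q>0$ exactly on $(a_*,b_*)$, where
$$a_*=\frac1{1+\zeta},\qquad b_*=\frac1{(1-\zeta)_+}\le\infty,\qquad\zeta=\sqrt{1+\frac{\lambda-1}\kappa}.$$
The function $U$ vanishes below $a_*$ and is affine above $b_*$. In between,
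$$U(w)=(\lambda-1)(w-a_*)^2+2\kappa\Big[(2w+1)\ln\frac w{a_*}-\Big(2+\frac1{a_*}\Big)(w-a_*)\Big].$$
Define $\kappa(\lambda)$ as the largest $\kappa\ge1$ such that
$$U(2x)-2U(x)\le2\lambda x^2\quad\text{for all }x>0.\tag{2.2}$$

**Lemma 1.** *$\kappa(\lambda)$ exists and exceeds $1$. For $\kappa=\kappa(\lambda)$:*

1. *Equality holds in (2.2) at some $x=c$. Every such $c$ satisfies $a_*<c<b_*$ and $2c>1$.*
2. *$F(w)=U(w)-\lambda w^2$ is subadditive on $[0,\infty)$, and $-\lambda w^2\le F(w)\le0$.*
3. *$\Psi(w)=F(w)+w^2-4\kappa w\ln w-2\kappa\ln w$ is convex on $(0,\infty)$.*

From now on $\kappa=\kappa(\lambda)$, and one such $c$ is fixed.

**Theorem 1.** *For every model of Section 1 with $0<I<\infty$, every algorithm of Section 2.1, and all $N$, $n$ and $\lambda>0$,*
$$\mathsf M\,(\lambda+\mathsf W+\lambda\mathsf R)\ \ge\ 4\kappa(\lambda)\,I^2 .$$

## 3. BRANCHING PARTICLE FILTERS

A *weak-observation limit* is any sequence of models and horizons with standard Gaussian noise, $\epsilon=\sup|h|\to0$ and $I\to\infty$. The signal and the dimension may change along the sequence, and no mixing is assumed. Fine discretizations of continuous-time filtering problems with bounded sensors are examples, provided $I\to\infty$. We write $x\sim y$ if $\limsup_{N\to\infty}|x/y-1|$ tends to zero along the sequence.

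In the rules below, weights are expressed in units of $\mathbb A_p$, and $u=\widehat{\mathbb L}_p^i/\mathbb A_p$.

### 3.1. Optimal Window Filter.

Apply the following independently to each particle.

1. If $u<a_*$, give it weight $a_*$ with probability $u/a_*$ and remove it otherwise.
2. If $u\ge2c$, cut it into $\lfloor u/c\rfloor$ pieces of equal weight.
3. Replace any particle or piece whose weight lies in $(b_*,2c)$ either by one particle of weight $b_*$ or by two of weight $c$. Choose the probabilities to preserve the mean total weight.

All other particles are left alone. Step 3 is void when $2c\le b_*$. The particles share only the number $\mathbb A_p$.

**Theorem 2.** *In every weak-observation limit, the Optimal Window filter satisfies*
$$\mathsf M\sim2I,\qquad \mathsf W+\lambda\mathsf R\sim2\kappa(\lambda)I .$$

Thus Theorem 1 is sharp along every such sequence, with thresholds that do not depend on the signal.

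### 3.2. Residual Branching and Particle Control.

Fix $0<a<1<b<\infty$. The Residual filter of Kouritzin (2017a) leaves a particle alone if $a<u<b$. Otherwise it *rounds* the particle, replacing it by $\lfloor u\rfloor+\mathrm{Bernoulli}(\{u\})$ offspring of weight one, independently of the others. His Combined filter generates these Bernoulli variables from randomly permuted stratified uniforms. Put
$$j=\frac1{2(b\ell(b)-a\ell(a))},\quad M=2j(\ell(a)-\ell(b)),\quad W=j(b-a),\quad R=j\Big(a+\frac{\omega(b)}{b-1}\Big).\tag{3.1}$$

**Theorem 3.** *In every weak-observation limit, the Residual and Combined filters satisfy*
$$\mathsf M\sim2MI,\qquad\mathsf W\sim2WI,\qquad\mathsf R\sim2RI .$$
*Moreover, $M-1$ has the sign of $1-ab$. In particular, $M=1$ if and only if $ab=1$.*

**Remark 2.** *For $(a,b)=(1/r,r)$,*
$$W+\lambda R=\frac1{2\ln r}\Big[r-\frac1r+\lambda\Big(\frac1r+\frac{\omega(r)}{r-1}\Big)\Big].$$
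*This diverges both as $r\downarrow1$ and as $r\uparrow\infty$, in agreement with Kouritzin's finding that intermediate values of $r$ work best.*

### 3.3. Resampling Control.

Call an algorithm of Section 2.1 an *equal-weight rule* if Step 4 first selects a set of particles, using any available information, and then replaces each selected particle by offspring of weight $\mathbb A_p$. Unselected particles are left alone. This covers classical resampling at any adaptive times, and Kouritzin's Dynamic and Effective Particle filters. Put
$$\kappa_0(\lambda)=\inf_{0<a<1<b<\infty}M\,(W+\lambda R).$$

**Theorem 4.** *Fix any model of Section 1 and a horizon $n$ with $0<I<\infty$. Consider equal-weight rules that are consistent, in the sense that $\varrho_p\to1$ in $L^2(P)$ as $N\to\infty$ for each $p\le n$. Then*
$$\liminf_{N\to\infty}\ \mathsf M\,(\lambda+\mathsf W+\lambda\mathsf R)\ \ge\ 4\kappa_0(\lambda)I^2 .$$
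*Moreover, $\kappa_0(\lambda)>\kappa(\lambda)$ for every $\lambda>0$.*

**Remark 3.** *By Theorem 3, constant windows come arbitrarily close to this bound in the weak-observation limit. Under our criterion, adapting the thresholds or the resampling times therefore gains nothing in that limit, whereas changing the offspring weights does. This does not exclude gains from adaptation when $N$ is small or observations are strong, as in Kouritzin's experiments.*

## 4. COMPARISON OF TRACKING ERRORS

We now turn to ordinary particle counts and estimation errors. Take a stationary continuous-time Markov process with law $\nu$ and semigroup $K_t$. Let $h_0,f_0$ be bounded real functions with mean zero and variance one under $\nu$. With $\|\cdot\|$ the norm of $L^2(\nu)$, put
$$B(t)=\|K_tf_0\|^2\exp\Big(\int_0^t\|K_sh_0\|^2ds\Big),\qquad\tau=\int_0^\infty B(t)\,dt,\qquad\lambda=\frac\tau{1+\tau},$$
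and assume $0<\tau<\infty$.

The signal consists of $d$ independent copies of the process, sampled with mesh $\Delta=T/n$. The noise is standard Gaussian, and
$$h(x)=\sqrt{\Delta/d}\,\big(h_0(x^l)\big)_{l\le d},\qquad f(x)=d^{-1/2}\big(f_0(x^l)\big)_{l\le d}.$$
This scaling keeps the information rate of order one as $d\to\infty$. Define
$$\mathcal N=\frac1{nN}\sum_{p<n}E\,\mathbb N_p,\qquad\mathcal E=\frac Nn\sum_{m=1}^nE\,\big|\varrho_m\big(\pi_m^N(f)-\pi_m(f)\big)\big|^2 .$$
The factor $\varrho_m$ gives the usual linearization of a ratio estimator, and the product is read as zero after extinction. Thus $\mathcal N\mathcal E$ is the mean particle number times the time-averaged linearized mean square error per coordinate.

Call a rule *uncorrelated* if $\mathsf R<\infty$ and the totals $s_p^i$ of different particles are conditionally uncorrelated.

**Theorem 5.** *In this model let $d\to\infty$, then $n\to\infty$, then $T\to\infty$.*

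1. *The infimum of $\mathcal N\mathcal E$ over all $N$ and all uncorrelated rules has lower limit at least $(1+\tau)\kappa(\lambda)$.*
2. *Let $N\to\infty$ first. The Optimal Window filter has $\mathcal N\to1$ and $\mathcal E\to(1+\tau)\kappa(\lambda)$. The Residual filter has $\mathcal N\to M$ and $\mathcal E\to(1+\tau)(W+\lambda R)$. In particular, it has $\mathcal N\to1$ if and only if $ab=1$.*
3. *Let $N\to\infty$ first. For equal-weight rules that round the selected particles independently, the lower limit of $\mathcal N\mathcal E$ is at least $(1+\tau)\kappa_0(\lambda)$.*

Convergence here means that the iterated upper limit of the absolute difference is zero. The model enters the optimal rule only through the number $\tau$.

**Remark 4.** *For $\tau=1$, numerical evaluation gives $\kappa\approx1.19$, $a_*\approx0.57$ and $2c\approx2.25$, with Step 3 void. The window $(1/2,2)$ gives $M(W+\lambda R)\approx1.26$. These figures are not used in the proofs.*

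## 5. CONCLUSIONS

1. Every conditionally unbiased filter of Section 2.1 obeys the same information inequality.
2. For weak Gaussian observations, one window rule for each $\lambda$ attains it, whatever the signal.
3. In that limit, constant windows are optimal among consistent equal-weight rules, and $ab=1$ is the exact condition for $\mathsf M\sim2I$.
4. We have converted these results into sharp statements about ordinary particle counts and tracking error only for the product models and uncorrelated rules of Section 4.
5. Other proposals and lookahead are not covered. Neither is the ticketed branching of Hairer and Weare (2014), which is not conditionally unbiased given its tickets.

## APPENDIX A: PROOFS OF LEMMA 1 AND THEOREM 1

**Proof of Lemma 1.** For any $\kappa\ge1$, put
$$D(x,y)=F(x)+F(y)-F(x+y)=2\int_0^x\!\!\int_0^y\big(\lambda-q(s+t)\big)\,dt\,ds .$$
Condition (2.2) says that $D(x,x)\ge0$. The function $q$ is bounded, vanishes near zero and tends to $(\lambda-1)_+<\lambda$ at infinity. Hence, for $x,y>0$, we have $D(x,y)>0$ whenever $\max(x,y)$ is small enough or large enough, locally uniformly in $\kappa$.

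The set of $\kappa\ge1$ satisfying (2.2) is closed. It is bounded because $q\to\infty$ on $[1,2]$ as $\kappa\to\infty$. For $\kappa=1$ we have $q<\lambda$ except at one point, so (2.2) holds strictly. By compactness, strict inequality for all $x$ persists when $\kappa$ is increased slightly. Therefore $\kappa(\lambda)$ exists, exceeds $1$, and has $D(c,c)=0$ for some $c>0$.

Now let $\kappa=\kappa(\lambda)$. The set $\{q>\lambda\}$ is a bounded interval $(w_1,w_2)$ containing $1$, whose closure lies in $(a_*,b_*)$. Since $F''=2(q-\lambda)$, the derivative $F'$ is strictly decreasing up to $w_1$, strictly increasing up to $w_2$, and strictly decreasing afterwards.

Suppose that $D$ takes a negative value. It then has a global minimum at some $(x,y)$ with $0<x<y$, the diagonal being excluded by (2.2). At this point $F'(x)=F'(y)=F'(x+y)$. This forces $x<w_1<y<w_2<x+y$, so $q(x)<q(y)$. The Hessian of $D$ is nonnegative definite, and
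$$D_{xx}=2\big(q(x)-q(x+y)\big),\qquad D_{xy}=2\big(\lambda-q(x+y)\big).$$
If $q(x)=0$, then $q(x+y)=0$, so $D_{xx}=0\ne D_{xy}$, which is impossible. Hence $q>0$ on $[x,y]$. On this interval $F''=2(\kappa r-1)$, where $r(w)=2/w-1/w^2$.

From $r(x)<r(y)$ we get $1/x+1/y>2$. Using $\ln(y/x)\ge2(y-x)/(x+y)$,
$$\frac1{y-x}\int_x^yr(w)\,dw-\frac{r(x)+r(y)}2\ \ge\ \frac{(y-x)^2}{xy}\Big(\frac1{2xy}-\frac1{x+y}\Big)>0 .$$
As $\int_x^yF''=0$, it follows that $F''(x)+F''(y)<0$. But this is the second derivative of $D$ in the direction $(1,-1)$, a contradiction. So $F$ is subadditive.

For large integers $m$, subadditivity gives $F(w)\le mF(w/m)=-\lambda w^2/m\le0$. The lower bound on $F$ is $U\ge0$. This proves (2).

If $D(c,c)=0$, then $(c,c)$ minimizes $D$. Thus $F''(c)\ge0$ and $F'(c)=F'(2c)$. So $c\in[w_1,w_2]$ and $2c>w_2$, proving (1). Finally,
$$\tfrac12\Psi''(w)=q(w)-\big(\lambda-1+\kappa r(w)\big)\ge0.\qquad\square$$

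**Proof of Theorem 1.** Since $I>0$ forces $\mathsf M>0$, we may assume that $\mathsf M,\mathsf W,\mathsf R$ are finite. Put
$$z_p^i=(s_p^i)^2-\sum_j(w_p^{ij})^2\ge0,\qquad\mathsf Z_p=\frac1NE\sum_iz_p^i .$$
Following the sum of squared weights through each step gives
$$\langle w^2\rangle_n+\sum_{p=1}^n\mathsf Z_p=1+\mathsf W+\mathsf R.\tag{A.1}$$
The same holds at earlier horizons, so all terms below are integrable.

Fix $t>0$. Jensen's inequality for $\Psi$ gives, for each particle,
$$E[F(t\hat w_{p+1})\mid\mathcal F_p]-F(tw_p)\ \ge\ -t^2w_p^2\chi_p+2\kappa tw_pk_p-\kappa\tilde k_p.\tag{A.2}$$
Let $\hat E$ be conditional expectation just before the offspring are drawn. Dropping the indices $p$ and $i$,
$$\hat E\sum_jF(tw^j)-F(t\hat w)=\big[\hat EU(ts)-U(t\hat w)\big]+\hat E\Big[\sum_jF(tw^j)-F(ts)\Big]-\lambda t^2v.\tag{A.3}$$
The first bracket is nonnegative by convexity of $U$, and the second by subadditivity of $F$. Summing over particles and times,
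$$0\ge\langle F(tw)\rangle_n\ge-\lambda t^2-t^2\mathsf W+4\kappa tI-\kappa\mathsf M-\lambda t^2\mathsf R .$$
Take $t=2\kappa I/(\lambda+\mathsf W+\lambda\mathsf R)$. $\square$

## APPENDIX B: PROOFS OF THEOREMS 2 AND 3

Here the noise is standard Gaussian, $\epsilon\le1$ is small and $\delta=\epsilon^{1/4}$. Terms $o(1)$ vanish as $N\to\infty$ for a fixed model and horizon. Constants in $O(\cdot)$ do not depend on the model, the dimension or the horizon.

**Step 1: Many particles.** This step applies to the three window filters and, uniformly, to the rules of Theorem 5(3). In units of $\mathbb A_p$, a particle has at most $C(1+u)$ offspring. Their total weight is within $C$ of $u$, and each newly assigned weight is at most $C$. Also $G_p(x)^{\pm1}\le e^{2|Y_p|+1}$. By induction, $\mathbb N_p/N$, $\varrho_p$ and all relative weights are bounded, uniformly in $N$, by a variable
$$\Xi=C_n\exp\Big(C_n\sum_{p\le n}|Y_p|\Big),$$
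which has all moments.

Freeze the observations. Let $H_{p,m}(x)$ be the mean of $\prod_{l=p+1}^mG_l(X_{l-1})$ over signal paths started from $x$ at time $p$. Then $N^{-1}\sum_iw_p^iH_{p,m}(\mathbb X_p^i)$, followed through the evolution and resampling steps, is a martingale with mean one that ends at $\varrho_m$.

After enlarging $C_n$, its initial value and each increment have variance at most $\Xi/N$. For independent branching this is immediate. In the Combined filter with $m'$ selected particles, any two of the permuted uniforms are within $1/m'$ of independence in total variation, which gives the same bound. Hence
$$E(\varrho_m-1)^2\to0.\tag{B.1}$$
The event that some $|\varrho_p-1|$ exceeds $\delta$ therefore contributes $o(1)$ to every sum below.

**Step 2: Small increments.** The function $\Upsilon(x)=|x-1|^3(1+x^{-2})$ is convex. Convexity of the associated divergence in its second argument gives
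$$E[\Upsilon(G_{p+1}(x))\mid\mathcal F_p]\le\int\pi_p(dx')\int\Upsilon(g_x/g_{x'})\,g_{x'}\le C\int|h(x)-h(x')|^3\,\pi_p(dx').$$
Squared Hellinger distance is at most relative entropy. The triangle inequality through $\bar g_p$ thus gives
$$|h(x)-h(x')|^2\le C\int\big(\sqrt{g_x}-\sqrt{g_{x'}}\big)^2\le C\big(k_p(x)+k_p(x')\big).$$
Consequently,
$$\sum_{p<n}\langle w\,\Upsilon(G_{p+1})\rangle_p\le C\epsilon I.\tag{B.2}$$

Call a particle step from $p$ to $p+1$ *regular* if $\varrho_p$, $\varrho_{p+1}$ and its factor $G$ are all within $\delta$ of one. For the window filters, $1/C\le w_p\le C$ whenever $|\varrho_p-1|\le\delta$. Also $1+G^2\le C\delta^{-3}\Upsilon(G)$ when $|G-1|>\delta$. Hence
$$\frac1NE\sum_{\text{irregular steps}}(1+G^2)\le C\delta I+o(1).\tag{B.3}$$
In particular, irregular steps contribute $O(\delta I)+o(1)$ to $\mathsf R$.

**Step 3: A balance equation.** Put
$$\mu(\psi)=\sum_{p<n}\big\langle\psi(w)\,\chi\,1_{|\varrho_p-1|\le\delta}\big\rangle_p .$$
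Both $2G\ln G-2(G-1)$ and $-2\ln G+2(G-1)$ differ from $(G-1)^2$ by at most $C\Upsilon(G)$. So by (B.2), up to errors $O(\epsilon I)+o(1)$,
$$\mu(1)=\mathsf M,\qquad\mu(w)=2I,\qquad\mu(w^2)=\mathsf W.\tag{B.4}$$

Let $\phi$ have a locally Lipschitz second derivative on $(0,\infty)$. Let $J(\phi)$ be $N^{-1}$ times the expected sum of $\sum_j\phi(w^j)-\phi(\hat w)$ over regular steps. We claim that
$$\mu\big(\tfrac12w^2\phi''\big)+J(\phi)=O(1+\delta I)+o(1).\tag{B.5}$$
The left side involves only weights in a fixed compact subset of $(0,\infty)$, so we may take $\phi$ compactly supported. Then $|\phi(w)|\le Cw$, and $|\langle\phi\rangle_n-\langle\phi\rangle_0|\le C$. Decompose this difference into steps. By Taylor's formula and (B.2), weighting contributes $\mu(\frac12w^2\phi'')+O(\epsilon I)+o(1)$. Regular branching contributes $J(\phi)$. An irregular branching has conditional mean contribution at most $C\hat w$ in absolute value, which (B.3) controls. This proves (B.5).

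**Proof of Theorem 2.** Take $\phi=F$. The weights counted by $\mu$ lie within $O(\delta)$ of $[a_*,\min(b_*,2c)]$. For these weights,
$$\tfrac12w^2F''(w)=-w^2+2\kappa w-\kappa+O(\delta w).$$

Consider (A.3) with $t=1$ at a regular step. If $s$ is random, then $q=O(\delta)$ on the interval spanned by its two values, so the first bracket is $O(\delta v)$. The expression in the second bracket is nonzero only when there are two offspring of equal weight $c+O(\delta)$. It is then $D(c,c)+O(\delta)=O(\delta z)$. By (A.1),
$$J(F)=-\lambda\mathsf R+O\big(\delta(1+I+\mathsf W+\mathsf R)\big)+o(1).$$
Now (B.4) and (B.5) give
$$(1-C\delta)(\mathsf W+\lambda\mathsf R)+\kappa\mathsf M\le4\kappa I+C(1+\delta I)+o(1).$$

Put $x=(\lambda+\mathsf W+\lambda\mathsf R)/(2\kappa I)$ and $y=\mathsf M/(2I)$. The upper limit of $x+y$ is at most $2$, while $xy\ge1$ by Theorem 1. Hence $x\sim1$ and $y\sim1$. $\square$

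**Proof of Theorem 3.** Let $N\mathsf n_-$ and $N\mathsf n_+$ be the expected numbers of regular steps at which a particle leaves the window downwards and upwards. Such exits occur within $O(\delta)$ of $a$ and $b$. So (B.5) reads
$$\mu\big(\tfrac12w^2\phi''\big)+\mathsf n_-\big(a\phi(1)-\phi(a)\big)+\mathsf n_+\big(b\phi(1)-\phi(b)\big)=O\big(1+\delta(I+\mathsf n_-+\mathsf n_+)\big)+o(1).$$
The choices $\phi=1$ and $\phi=w\ln w$ give a linear system for $\mathsf n_\pm$. It is nonsingular because $x\ell(x)$ is strictly increasing. Absorbing the terms $\delta\mathsf n_\pm$, we obtain
$$(1-a)\mathsf n_-\sim2jI,\qquad(b-1)\mathsf n_+\sim2jI .$$
The choices $\phi=\ln w$ and $\phi=w^2$ now give $\mathsf M\sim2MI$ and $\mathsf W\sim2WI$. Since $\omega$ is Lipschitz,
$$\mathsf R\sim\mathsf n_-\,\omega(a)+\mathsf n_+\,\omega(b)\sim2RI .$$

Finally, $M-1=2j[(1+a)\ell(a)-(1+b)\ell(b)]$. With $t=\ln x$ we have $(1+x)\ell(x)=t\coth(t/2)$, which is even and strictly increasing in $|t|$. So $M-1$ has the sign of $|\ln a|-\ln b$. $\square$

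## APPENDIX C: PROOF OF THEOREM 4

**An inequality for one life.** Let $\xi$ have mean one and take the values $a<1<b$. Its two probabilities, divided by $2E[\xi\ln\xi]$, are $j/(1-a)$ and $j/(b-1)$. Hence
$$(M,W,R)=\frac{\big(-2E\ln\xi,\ E(\xi-1)^2,\ E\omega(\xi)\big)}{2E[\xi\ln\xi]}.$$
Since $M(W+\lambda R)\ge\kappa_0$, for every $t>0$ we have
$$t^2E\big[(\xi-1)^2+\lambda\omega(\xi)\big]-2\kappa_0E\ln\xi\ \ge\ 4\kappa_0t\,E[\xi\ln\xi].\tag{C.1}$$
Every law with mean one is a mixture of mean-one laws on at most two points (Kallenberg (2002), Lemma 14.4). So (C.1) holds for every positive $\xi$ with mean one.

**Summing over lives.** We may assume that $\mathsf M,\mathsf W,\mathsf R$ are finite. A *life* begins when a particle is created at a time $p<n$, with relative weight $\varrho_p$. It ends at the next time $m$ at which that particle is selected, or at $m=n$. Put $\xi=\hat w_m/\varrho_p$. By optional stopping, $E[\xi\mid\mathcal F_p]=1$, and the expected contributions of this life to $N\mathsf W$, $2NI$ and $N\mathsf M$ are the expectations of
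$$\varrho_p^2(\xi-1)^2,\qquad2\varrho_p\,\xi\ln\xi,\qquad-2\ln\xi .$$
Apply (C.1) conditionally with $t\varrho_p$ in place of $t$, sum over lives and optimize $t$. This gives
$$\mathsf M(\mathsf W+\lambda\mathsf R')\ge4\kappa_0I^2,\qquad\mathsf R'=\frac1NE\sum_{\text{lives}}\varrho_p^2\,\omega(\hat w_m/\varrho_p).$$

The map $r\mapsto r^2\omega(w/r)$ is $3w$-Lipschitz. Replacing $\varrho_p$ by $\varrho_m$ therefore changes $\mathsf R'$ by at most
$$3\sum_{m\le n}E\big[\varrho_m\max_p|\varrho_p-\varrho_m|\big]=o(1).$$
After this replacement, lives ended by selection contribute at most $\mathsf R$, because offspring numbers are integers. The remaining lives contribute at most $E\varrho_n^2=1+o(1)$, because $\omega(x)\le x$. Thus $\mathsf R'\le1+\mathsf R+o(1)$, proving the first claim.

**The strict gap.** Let $\xi$ be the two-point variable above, and let $\xi^\circ$ be its random rounding. Direct expansion gives
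$$\begin{aligned}&t^2E[(\xi-1)^2+\lambda\omega(\xi)]-4\kappa tE[\xi\ln\xi]-2\kappa E\ln\xi\\&\quad=\big[E\Psi(t\xi)-\Psi(t)\big]+E\big[U(t\xi^\circ)-U(t\xi)\big]+E\big[\xi^\circ F(t)-F(t\xi^\circ)\big].\end{aligned}$$
The first term is nonnegative. The other two are nonnegative even conditionally on $\xi$.

Given $\xi=a$, the second term equals $aU(t)-U(at)$. This is concave in $a$ and vanishes at $0$ and $1$, so it is at least $a(1-a)[U(t)-2U(t/2)]$. Given $\xi=b$, we have $\xi^\circ\ge2$ with probability at least $(b-1)/b$. On that event, subadditivity gives $\xi^\circ F(t)-F(t\xi^\circ)\ge D(t,t)$. Divide by $2E[\xi\ln\xi]$ and take $t=M$:
$$M\big[M(W+\lambda R)-\kappa\big]\ \ge\ ja\,\big[U(M)-2U(M/2)\big]+\frac jb\,D(M,M).\tag{C.2}$$

Along a minimizing sequence of windows,
$$MW=\frac{(\ell(a)-\ell(b))(b-a)}{2(b\ell(b)-a\ell(a))^2}$$
is bounded. This forces $b$ to be bounded and $a$ to be bounded away from zero, so $j$ is bounded away from zero too. Comparing the second derivatives of $-\ln x$ and $x\ln x$ on $[a,b]$ gives $1/b\le M\le1/a$.

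Now $U(M)-2U(M/2)>0$ for $M>a_*$, and $D(M,M)>0$ for $M\le a_*$ by Lemma 1(1). By compactness, the right side of (C.2) stays bounded away from zero. Hence $\kappa_0>\kappa$. $\square$

## APPENDIX D: PROOF OF THEOREM 5

**Step 1: The error formula.** We expand the second moment according to common ancestors, in the manner of Cérou et al. (2011). Freeze the observations and define
$$\Phi_{m,m}=f-\pi_m(f),\qquad\Phi_{p,m}=G_{p+1}\,K\Phi_{p+1,m}.$$
Then $\pi_0(\Phi_{0,m})=0$, and the error at time $m$ is $N^{-1}\sum_i\hat w_m^i\Phi_{m,m}(\widehat{\mathbb X}_m^i)$.

Consider the sum of $w^iw^{i'}\Phi_{p,m}(\mathbb X^i)\cdot\Phi_{p,m}(\mathbb X^{i'})$ over pairs $i\ne i'$. Its mean is initially zero and is preserved by weighting and evolution. For an uncorrelated rule, resampling adds $\sum_iz_p^i|\Phi_{p,m}(\widehat{\mathbb X}_p^i)|^2$ in mean. Adding the diagonal terms and averaging over the observations gives
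$$T\mathcal E=\Delta\sum_{p<n}\langle w^2\gamma\rangle_p+\frac1N\sum_{p=1}^nE\sum_iz_p^i\,\tau_p(\widehat{\mathbb X}_p^i),\tag{D.1}$$
where
$$\gamma_p(x)=E\big[G_{p+1}(x)^2\,K|f-\pi_{p+1}(f)|^2(x)\mid\mathcal F_p\big],\qquad\tau_p(x)=\Delta\sum_{m=p+1}^nE\big[|\Phi_{p,m}(x)|^2\mid\mathcal F_p\big].$$

**Step 2: The coefficients become constant.** Fix $T$ and $n$. We claim that, evaluated at the true signal $X_p$, as $d\to\infty$,
$$\chi_p\to e^\Delta-1,\quad k_p\to\Delta,\quad\tilde k_p\to\Delta,\quad\gamma_p\to e^\Delta,\quad\tau_p\to\bar\tau_p\qquad\text{in }L^2(P),\tag{D.2}$$
where
$$\bar\tau_p=\Delta\sum_{m=1}^{n-p}\|K_{m\Delta}f_0\|^2\exp\Big(\Delta\sum_{l=0}^{m-1}\|K_{l\Delta}h_0\|^2\Big).$$

Both $|h|$ and $|f|$ are bounded uniformly in $d$. Products of the $\alpha_l$ therefore have all positive and negative $Q$-moments bounded uniformly in $d$. By Jensen's inequality, so do their averages over signal paths, including $\sigma_m(1)$. For two fixed paths $x,x'$,
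$$E^Q\prod_l\alpha_{l+1}(x_l)\alpha_{l+1}(x_l')=\exp\sum_lh(x_l)\cdot h(x_l').\tag{D.3}$$
Apply this to two independent signals. The law of large numbers over coordinates gives $E^Q\sigma_m(1)^2\to1$ and $E^Q|\sigma_m(f)|^2\to0$. Hence $\sigma_m(1)\to1$ and $|\pi_m(f)|\to0$ in $Q$-probability.

Each coefficient is built from conditional $Q$-expectations with densities $\sigma_m(1)/\sigma_p(1)$. The moment bounds let us replace every $\sigma_l(1)$ by $1$ and every $\pi_m(f)$ by $0$, with errors that vanish in $L^1(Q)$. The first four limits follow, since $\ln\alpha_{p+1}(x)$ is Gaussian with variance $|h(x)|^2$, while $|h(X_p)|^2\to\Delta$ and $K|f|^2(X_p)\to1$.

For the last limit, apply (D.3) to two conditionally independent continuations $X,X'$ from $X_p$. In probability,
$$h(X_{p+l})\cdot h(X'_{p+l})\to\Delta\|K_{l\Delta}h_0\|^2,\qquad f(X_{p+m})\cdot f(X'_{p+m})\to\|K_{m\Delta}f_0\|^2 .$$
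The moment bounds, including those for $L_n$, turn convergence in $Q$-probability into (D.2).

Fix $\eta\in(0,1/2)$ and choose $T_0$ with $\int_0^{T_0}B>(1-\eta)\tau$. For $T>2T_0$, put $n'=\lfloor n-T_0/\Delta\rfloor$. The two norms in $B$ are nonincreasing in time, so the Riemann sums converge. For large $n$,
$$\bar\tau_p<(1+\eta)\tau\ \text{ for all }p,\qquad\bar\tau_p>(1-\eta)\tau\ \text{ for }p\le n'.\tag{D.4}$$

**Step 3: Part (1).** For $p\le n'$, call a state *good* if
$$\Delta\gamma_p\ge(1-\eta)\chi_p,\quad\tau_p\ge(1-\eta)\tau,\quad k_p\ge(1-\eta)\Delta,\quad\tilde k_p\le(1+\eta)\Delta .$$
By (2.1) and (D.2), $\langle w1_{\text{bad}}\rangle_p\to0$ as $d\to\infty$, uniformly in $N$ and in the rule. The same holds before resampling.

We follow $\langle U(tw)\rangle_p$. Since $\lambda<1$, we have $b_*<\infty$ and so $0\le U(w)\le Cw$.

- At a good state, weighting changes $U(tw)$ in mean by at least $-(1-\lambda)t^2w^2\chi+2\kappa twk-\kappa\tilde k$, by (A.2).
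- At a good state, resampling changes it in mean by at least $-\lambda t^2\hat Ez$, by subadditivity of $F$ and convexity of $U$.
- At a bad state, the two mean changes are at least $0$ and $-Ct\hat w$.

Sum up to time $n'$. Using $1-\lambda=1/(1+\tau)$ and (D.1), we obtain, for all $t>0$,
$$\frac{t^2\,T\mathcal E}{(1-\eta)(1+\tau)}+\kappa(1+\eta)T\mathcal N\ \ge\ t\big[2\kappa(1-\eta)n'\Delta-C-o(1)\big].$$
Here $o(1)$ vanishes as $d\to\infty$, uniformly in $t$, $N$ and the rule. Optimize $t$, take the stated limits and let $\eta\downarrow0$. This proves (1).

**Step 4: Parts (2) and (3).** For these rules, Step 1 of Appendix B lets us restrict to the event $\max_p|\varrho_p-1|\le1/2$. On this event a particle's weights satisfy $\Gamma^{-1}\le w,\hat w\le\Gamma$, and $\hat Ez\le C\Gamma\hat w$. Here $\Gamma=C\prod_l\max(G_l,G_l^{-1})$ is evaluated along its ancestral path. Along the true signal, $\Gamma$ is bounded in $L^2(P)$ uniformly in $d$.

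By (2.1), the Cauchy–Schwarz inequality and (D.2), we may therefore replace all coefficients by their limits. Let a subscript $m$ denote horizon $m$. Up to errors that vanish as $N\to\infty$ and then $d\to\infty$,
$$2I_m=m\Delta,\qquad\mathsf M_m=\frac\Delta N\sum_{p<m}E\,\mathbb N_p,\qquad\mathsf W_m=(e^\Delta-1)\sum_{p<m}\langle w^2\rangle_p,$$
$$T\mathcal E=\Delta e^\Delta\sum_{p<n}\langle w^2\rangle_p+\sum_{p=1}^n\bar\tau_p\mathsf Z_p.\tag{D.5}$$
For large $n$ and any $m\le n'$, (A.1) and (D.4) then give
$$T\mathcal E\le(1+\eta)(1+\tau)(\lambda+\mathsf W_n+\lambda\mathsf R_n),\tag{D.6}$$
$$T\mathcal E+\tau\langle w^2\rangle_m\ge(1-\eta)(1+\tau)(\lambda+\mathsf W_m+\lambda\mathsf R_m).\tag{D.7}$$

For the window filters, $\langle w^2\rangle_m\le C+o(1)$. Also $\sup|h|\le\sqrt\Delta\sup|h_0|$, and the estimates of Appendix B are uniform in the model. Apply Theorems 2 and 3 at horizons $n$ and $n'$, use (D.6) and (D.7), and let $\eta\downarrow0$. This proves (2).

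For (3), (D.5) provides an $m\in[n'-\eta n,n']$ with $\langle w^2\rangle_m\le\mathcal E/\eta$, up to the same vanishing errors. Theorem 4 applies at each of the finitely many possible horizons $m$, with an error that is uniform over the rules by (B.1). Combining it with (D.7) and $T\mathcal N\ge\mathsf M_m$ gives, in the limit of large $N$ and then large $d$,
$$T\Big(T+\frac\tau\eta\Big)\mathcal N\mathcal E\ \ge\ (1-\eta)(1+\tau)\,\kappa_0(\lambda)\,(n'\Delta-\eta T)^2 .$$
Let $n\to\infty$, then $T\to\infty$, then $\eta\downarrow0$. $\square$
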